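# Planning Horizons of Taylor-Expanded Discount Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $K$th order Taylor expansion in the discount factor $\gamma$ evaluates a policy over about $K/(1-\gamma)$ steps. We ask how far an agent plans when this expansion serves as its Q-function in policy optimization. In the worst case it plans only about $\sqrt{\gamma K}/(1-\gamma)$ steps ahead. We derive a non-linear Bellman equation that bounds the loss of every fixed point of the update, and use it to compute the worst-case loss exactly for all $K$, $\gamma$ and task durations. We then show that an exponential moving average of the expansions restores a horizon linear in $K$. Asymptotically, no other average improves on its loss by more than a factor $e$.

## 1 Introduction

Reinforcement learning (RL) agents are usually trained with a discount factor $\gamma<1$ and judged by their total reward. With non-negative rewards, this practice has a simple guarantee. If an optimal policy collects its reward within $H$ steps on average, then discounted optimization loses at most a fraction $(1-\gamma)H$ of the optimal return. It does not matter how slow the other policies are.

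Tang, Rowland, Munos and Valko (2021) propose a way to look further ahead while keeping $\gamma$ fixed. They expand the target Q-function in a Taylor series around $\gamma$ and truncate it at order $K$. Their Algorithm 2 then uses the result $Q_K^\pi$ in the policy gradient update,
$$\mathbb E_\pi\Big[\sum_{t} Q_K^\pi(x_t,a_t)\,\nabla\log\pi(a_t|x_t)\Big].\tag{1}$$
They prove that the evaluation error decays geometrically in $K$, and they expect the update to inherit a longer horizon. However, for $0<K<\infty$ the expansion discounts non-exponentially, and the fixed points of Eqn (1) need not maximize the expanded objective. This leaves a basic question: *if an optimal policy collects its reward within $H$ steps on average, how much of that reward does policy optimization with $Q_K^\pi$ secure?*

**Main idea.** The expansion sums rewards up to a random time. Evaluation depends on the mean of that time, whereas we show that control depends on its standard deviation. In Section 3, we bound the loss by the solution of a non-linear Bellman equation. In Section 4, we find the exact worst case and show that it persists when the fixed point is unique. In Section 5, we repair the update by averaging. For fixed $\gamma$ and large $H$, a small relative loss $\varepsilon$ calls for the following orders, to leading order in $\log(1/\varepsilon)$.

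| Use of the expansion | Order $K$ |
|---|---|
| Evaluating the optimal policy | $(1-\gamma)H\log(1/\varepsilon)$ |
| Policy optimization with $Q_K^\pi$ | $\frac2\gamma(1-\gamma)^2H^2\log(1/\varepsilon)$ |
| Policy optimization with averaged expansions | $(1-\gamma)H\log(1/\varepsilon)$ |

## 2 Background

Consider a finite Markov decision process (MDP) with rewards $r(x,a)\ge0$, in which every policy terminates almost surely. This is the setting of Tang et al. (2021) with target discount $\gamma'=1$. Targets $\gamma'<1$ reduce to it (Appendix B).

Let $P(y|x,a)$ be the substochastic kernel on the non-terminal states $\mathcal X$, and set $r_t=0$ after termination. Write $V^\pi(x)=\mathbb E_\pi[\sum_t r_t\mid x_0=x]$, and let $V^*,Q^*$ be the optimal values. States with $V^*(x)=0$ are treated as terminal. The *loss* of $\pi$ at $x$ is $1-V^\pi(x)/V^*(x)$.

### 2.1 Taylor expansions as random horizons

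Fix $\gamma\in(0,1)$ and let $q=1-\gamma$. With $V_\gamma^\pi$ the discounted value function and $M=q(I-\gamma P^\pi)^{-1}P^\pi$, the $K$th order expansion is $V_K^\pi=\sum_{k=0}^KM^kV_\gamma^\pi$.

Let $B_t\sim\mathrm{Binomial}(t,q)$. Since $M^k(I-\gamma P^\pi)^{-1}=\sum_t\Pr(B_t=k)(P^\pi)^t$, we have
$$V_K^\pi(x)=\sum_{t\ge0}(1-F_t)\,\mathbb E_\pi[r_t\mid x_0=x],\qquad F_t:=\Pr(B_t>K).\tag{2}$$
The same formula, conditioned also on $a_0=a$, gives $Q_K^\pi(x,a)$. In particular $V_K^\pi\le V^\pi$.

The sequence $F_t$ is the distribution function of a sum of $K+1$ independent geometric times. This sum has mean $(K+1)/q$ and standard deviation $\sigma_K:=\sqrt{\gamma(K+1)}/q$. We write $F(s)$ for the linear interpolation of $F_t$, and
$$f_t:=F_{t+1}-F_t=\binom tK q^{K+1}\gamma^{t-K}.$$

### 2.2 Duration and evaluation error

We say that the MDP has *duration at most $H$*, where $H>0$, if some optimal stationary policy $\pi^*$ satisfies
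$$m(x):=\frac{\mathbb E_{\pi^*}[\sum_t t\,r_t\mid x_0=x]}{V^*(x)}\le H\qquad\text{for all }x\in\mathcal X.$$
In a goal-reaching task, $m(x)$ is the mean time to the goal given success. Throughout, let
$$\rho:=\frac{qH}{1+qH}.$$

**Lemma 2.1.** If the duration is at most $H$, then $V_K^{\pi^*}\ge(1-e\rho^{K+1})V^*$. Hence any policy that maximizes $V_K^\pi(x)$ has loss at most $e\rho^{K+1}$ at $x$.

This is the benchmark for Eqn (1). Proofs not given in the main text are in Appendix A.

### 2.3 Stable policies

Call a stationary policy *stable* if $V_K^\pi(x)\ge Q_K^\pi(x,a)$ for all $x,a$. When policies are tabular and every state can be initial, these are exactly the fixed points of the projected update (1). They exist by Kakutani's theorem.

The update may fail to converge, so we also need a weaker notion. A *mixture* draws one policy at the start of the episode, and its value functions are the corresponding averages. A mixture is *$\xi$-stable* if
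$$V_K(x)\ge Q_K(x,a)-\xi V^*(x)\qquad\text{for all }x,a.$$

Such mixtures are easy to compute. Start from the uniform policy and run the natural gradient form of Eqn (1),
$$\pi_{i+1}(a|x)\propto\pi_i(a|x)\exp\big(\alpha\,Q_K^{\pi_i}(x,a)\big).\tag{3}$$
Exponential weights with gains in $[0,v]$ has regret at most $\log|\mathcal A|/\alpha+\alpha nv^2/8$ after $n$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Apply this at each state with $v=V^*(x)$ and $\alpha=n^{-1/2}$. In any fixed MDP, the uniform mixture of the first $n$ iterates is then $O(n^{-1/2})$-stable.

## 3 A Bellman Equation for the Loss

### 3.1 The cost of a one-step delay

For a policy or mixture, define the *deficit* $\ell(x):=1-V_K(x)/V^*(x)\in[0,1]$. It is an upper bound on the loss. Let $U(x):=\sum_t(1-F_{t+1})\mathbb E[r_t\mid x_0=x]$ be the value of $x$ as seen from one step earlier, so that
$$Q_K(x,a)=r(x,a)+\sum_yP(y|x,a)U(y).\tag{4}$$

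For $K=0$ we have $U=\gamma V_K$. For $K\ge1$, $V_K$ does not determine $U$, and we need the worst case.

Let $\psi$ be the piecewise linear function on $[0,1]$ through the points $(F_t,f_t)$, $t\ge K$, with $\psi(1)=0$. Let $\Psi(u):=u+\psi(u)$. The slopes of $\Psi$ are $f_{t+1}/f_t=\gamma(t+1)/(t+1-K)$, which are positive and non-increasing. Thus $\psi$ and $\Psi$ are concave, $\Psi$ is increasing, and
$$\Psi(0)=q^{K+1}>0,\qquad \Psi(F(s))=F(s+1)\quad\text{for all real }s\ge K.\tag{5}$$

**Lemma 3.1.** Every policy or mixture satisfies $U(x)\ge\big(1-\Psi(\ell(x))\big)V^*(x)$.

*Proof.* The numbers $\mathbb E[r_t\mid x_0=x]/V^*(x)$ sum to at most one. Let $T$ have this law, with the missing mass at $\infty$, and set $F_\infty=1$ and $f_\infty=0$. Then $\ell(x)=\mathbb EF_T$ and $1-U(x)/V^*(x)=\mathbb EF_T+\mathbb Ef_T$. By Jensen's inequality, $\mathbb Ef_T\le\mathbb E\psi(F_T)\le\psi(\mathbb EF_T)$. ∎

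### 3.2 The loss operator

Lemma 3.1 and Eqn (4) suggest the operator $\mathcal L\ell:=\min_a\mathcal L_a\ell$, where
$$(\mathcal L_a\ell)(x):=\frac{V^*(x)-Q^*(x,a)+\sum_yP(y|x,a)V^*(y)\,\Psi(\ell(y))}{V^*(x)}.$$

**Proposition 3.2.** The operator $\mathcal L$ has a unique fixed point $\ell^\star\in[0,1]^{\mathcal X}$, and the following hold.

1. Every stable policy has loss at most $\ell^\star(x)$ at each $x$. The same bound holds for the limit superior of the losses of $\xi$-stable mixtures as $\xi\to0$.
2. One can add actions and copies of states, preserving optimal values and the duration bound, so that a stable policy has loss exactly $\ell^\star(x)$ at a copy of each $x$.

We sketch the second part. Each state receives a slow action that pays $V^*(x)$ after a delay. The delay is the longest that the agent accepts, given that it takes the slow actions at later states. Each accepted delay makes a longer one acceptable upstream. At the initial state, the agent then accepts a smaller immediate reward.

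## 4 The Planning Horizon of Taylor Expansions

### 4.1 The exact worst case

Let $L_K(H)$ be the supremum of the loss over all MDPs of duration at most $H$, all their stable policies and all states. The sequence $f_t$ peaks at $d_0:=\lfloor K/q\rfloor$. Let $H_0:=F_{d_0}/f_{d_0}$. The following is our main result.

**Proposition 4.1.** Let $K\ge0$, $\gamma\in(0,1)$ and $H>0$. If $H\le H_0$, then $L_K(H)$ is the unique solution $L\in[0,1]$ of
$$L=H\,\psi(L).$$
If $H\ge H_0$, then
$$L_K(H)=F(d_0+H-H_0).$$
The same values bound the limiting loss of the mixtures generated by Eqn (3).

A better initialization cannot avoid this loss.

**Proposition 4.2.** Let $K\ge1$, $\gamma\ge1/2$ and $\delta>0$. There is an acyclic goal-reaching MDP with at most two actions per state and the following properties.

1. Its unique optimal policy reaches the goal surely, in mean time at most $H$ from every state.
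2. It has a unique stable policy, whose loss at a designated state is at least $L_K(H)-\delta$.
3. From any policy with full support, Eqn (3) converges to this stable policy. So does Eqn (1) with tabular softmax policies, any constant step size, and any initial distribution with full support.

### 4.2 The square-root law

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\mathcal I:=\varphi\circ\Phi^{-1}$.

**Proposition 4.3.** Fix $\gamma$ and let $K\to\infty$.

1. If $H$ is fixed, then
$$L_K(H)^{1/K}\to\kappa:=\rho\,(1+1/H)^{(H+1)(1-\rho)}\;>\;\rho\,e^{1-\rho}.$$
2. If $H/\sigma_K\to h\in(0,\infty)$, then $L_K(H)$ converges. For $h\le\sqrt{\pi/2}$, the limit is the positive solution of $L=h\,\mathcal I(L)$. For $h\ge\sqrt{\pi/2}$, it is $\Phi(h-\sqrt{\pi/2})$.

Consequently, for fixed $\varepsilon\in(0,1/2)$ and $H\to\infty$, the least $K$ with $L_K(H)\le\varepsilon$ is asymptotic to
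$$\frac{\mathcal I(\varepsilon)^2}{\gamma\,\varepsilon^2}\,(1-\gamma)^2H^2.$$

Since $\mathcal I(\varepsilon)^2/\varepsilon^2\sim2\log(1/\varepsilon)$ as $\varepsilon\to0$, this gives the middle row of the table in Section 1.

The contrast with evaluation is sharpest when $\sqrt K\ll H\ll K$. There, the expansion evaluates the optimal policy with vanishing error, and maximizing $V_K^\pi$ has vanishing loss. Yet the update can converge, from every initialization with full support, to a policy whose success probability tends to zero.

**A numerical example.** Take $\gamma=0.99$ and $H=1000$, the scales that motivate Tang et al. (2021). Then $\rho\approx0.9091$ and $\kappa\approx0.9957$. Asymptotically, each further digit of accuracy costs about $24$ terms in evaluation and about $529$ terms in control.

## 5 Policy optimization with averaged expansions

The loss arises because $F_t$ grows quickly in relative terms while it is still small. A one-step delay therefore multiplies a small deficit by a large factor. We can cap this factor by averaging over orders. For $\theta\in(0,1]$, define
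$$\widetilde Q^\pi:=\sum_{k=0}^K\lambda_kQ_k^\pi,\qquad\lambda_k:=\frac{\theta^{K-k}}{1+\theta+\dots+\theta^K}.\tag{6}$$
This multiplies the $k$th Taylor term by $\lambda_k+\dots+\lambda_K$, so it needs no new estimates.

> **Algorithm 1: Averaged Taylor expansion Q-function estimation**
>
> **Require:** an order $K$ and a level $\varepsilon\le1/e$. Set $\theta=(e\varepsilon)^{1/(K+1)}$ and let $\pi_1$ be uniform.
>
> For $i=1,\dots,n$:
> 1. Compute the Taylor terms of orders $0,\dots,K$ for $\pi_i$.
> 2. Form $\widetilde Q^{\pi_i}$ by Eqn (6).
> 3. Update the policy by Eqn (3), with $\widetilde Q^{\pi_i}$ in place of $Q_K^{\pi_i}$.
>
> **Return** the uniform mixture of $\pi_1,\dots,\pi_n$.

In this section, stability refers to $\widetilde Q$. As in Section 2.3, the output of Algorithm 1 is $O(n^{-1/2})$-stable.

**Proposition 5.1.** Suppose the duration is at most $H$ and $\rho<\theta\le1$. Every $\xi$-stable mixture has loss at most
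$$\frac{\theta}{\theta-\rho}\Big(\rho\lambda_0+\frac{\xi}{1-\gamma}\Big).$$
For $\xi=0$, there are two useful special cases.

1. With $\theta=1$, the loss is at most $(1-\gamma)H/(K+1)$.
2. With $\theta$ as in Algorithm 1, the loss is at most $e\,\varepsilon\log(1/\varepsilon)$ whenever $\rho^{K+1}\le\varepsilon$.

Averaging thus recovers the rate of Lemma 2.1 up to a logarithmic factor. That factor is necessary.

**Proposition 5.2.** Fix $\gamma$, and let $H,K\to\infty$ with $\rho^{K+1}\to\varepsilon\in(0,1)$. For each $(H,K)$, choose any convex combination of $Q_0^\pi,\dots,Q_K^\pi$. Let $\Lambda$ be the limit inferior of the worst-case loss of its stable policies at duration at most $H$. Then
$$\Lambda\ge\varepsilon\,\big(1+\log(1/\Lambda)\big).$$
In particular, $\Lambda\ge(1-o(1))\,\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$.

In this regime, Eqn (6) is within a factor $e+o(1)$ of the best average. The worst-case loss of the plain expansion tends to $1$.

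## 6 Related work

**Expansions in the discount factor.** The expansion, its random-time form and the update (1) are due to Tang et al. (2021). Their experiments mix $Q_0$ with $Q_1$ to balance numerical scales, and Section 5 gives a different reason to mix orders. Feinberg and He (2026) bound derivatives of values in the discount factor. Efroni et al. (2018) reach a larger discount by repeatedly solving control problems with a smaller one, which keeps the original optimality equation. We know of no earlier performance guarantee for the fixed points of Eqn (1).

**Loss from short horizons.** Jiang et al. (2016) bound the loss from planning with a small discount factor. Wang et al. (2022) replace mixing assumptions on all policies by a parameter of the optimal policy alone. Our duration assumption follows that idea. Both works concern exponential discounting, the case $K=0$.

**Time inconsistency.** Stable policies are consistent plans in the sense of Strotz (1955). Bayraktar et al. (2023) prove their existence for general discount functions, and Cao and Wang (2026) study entropy-regularized policy iteration. The backward unravelling in our lower bounds goes back to O'Donoghue and Rabin (1999). The closest quantitative work is by Kleinberg et al. (2016). They show that a sophisticated present-biased agent on an acyclic graph can collect an exponentially small fraction of the optimal reward. Taylor weights have the opposite bias, since their impatience grows with the delay. Our bounds are exact and cover stochastic MDPs and no-regret learning.

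**Techniques.** Running a no-regret algorithm at each state follows Even-Dar et al. (2009). Extending equilibrium bounds to no-regret play follows Roughgarden (2015). The concavity of $\psi$ is the discrete form of a known property of log-concave laws (Bobkov, 1996). Our comparison argument is the classical one for concave monotone operators (Krasnosel'skii, 1964). Van Hasselt et al. (2019) propose non-linear Bellman equations as a design tool.

## 7 Conclusion

Used as a Q-function, the $K$th order expansion extends the guaranteed planning horizon by a factor of order $\sqrt K$. Averaging the expansions extends it by a factor of order $K$ at the same cost.

These are worst-case results for tabular policies, exact Q-functions and non-negative rewards. The hard instances depend on $K$, so they are consistent with convergence of the series in each fixed MDP. We have not studied sampling error or function approximation.

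# Appendices

## A Proofs

Let $S(x,y):=P^{\pi^*}(x,y)V^*(y)/V^*(x)$. This matrix is substochastic, and $S^t\to0$. Since $\sum_tt(P^{\pi^*})^tr^{\pi^*}=\sum_{t\ge1}(P^{\pi^*})^tV^*$, and since $\pi^*$ uses only optimal actions,
$$m=\sum_{t\ge1}S^t\mathbf 1=S(m+\mathbf 1),\qquad \mathcal L\ell\le S\,\Psi(\ell).\tag{7}$$
The *deficit of an action* $a$ at $x$ is $1-Q_K(x,a)/V^*(x)$. A policy is stable exactly when it uses only actions of least deficit.

### A.1 Proof of Lemma 2.1

Take $M$ for the policy $\pi^*$. We have $M^kV^*=\sum_t\Pr(B_t\ge k)(P^{\pi^*})^tr^{\pi^*}$, which is non-increasing in $k$. Summing over $k$ gives
$$Z:=\sum_{k\ge0}M^kV^*=(1+qm)V^*.$$
Hence $MZ=qmV^*\le\rho Z$. Since $M$ has non-negative entries, for $k\ge0$ and $j\ge1$,
$$j\,M^{k+j-1}V^*\le M^kZ\le\rho^k(1+qH)V^*.$$

Put $c=qH$ and $j=\lfloor c\rfloor+1$. If $K+1<j-1$, then $e\rho^{K+1}\ge1$ and there is nothing to prove. Otherwise take $k=K+2-j$ to get
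$$V^*-V_K^{\pi^*}=M^{K+1}V^*\le\frac{(1+c)^j}{j\,c^{\,j-1}}\,\rho^{K+1}V^*.$$
The fraction increases in $c$ on $[j-1,j]$, so it is at most $(1+1/j)^j\le e$.

Finally, a maximizer $\pi$ satisfies $V^\pi(x)\ge V_K^\pi(x)\ge V_K^{\pi^*}(x)$. ∎

### A.2 Proof of Proposition 3.2

Set $\Psi(u)=1$ for $u\ge1$. Each $\mathcal L_a$ is then concave and non-decreasing on non-negative vectors.

**Comparison.** *If $\ell,g\ge0$ satisfy $\ell\le\mathcal L\ell$ and $g\ge\mathcal Lg$, then $\ell\le g$.*

Since $\Psi(0)>0$, for each $(x,a)$ either $(\mathcal L_a0)(x)>0$ or $(\mathcal L_a\,\cdot\,)(x)$ vanishes identically. So $g(x)=0$ implies $\ell(x)=0$.

Suppose $c:=\max_{g(x)>0}\ell(x)/g(x)>1$. Let $x$ attain this maximum, and let $a$ minimize $(\mathcal L_ag)(x)$. As $\ell(x)>0$, we have $(\mathcal L_a0)(x)>0$. By monotonicity and concavity,
$$\ell(x)\le(\mathcal L_a(cg))(x)\le c\,(\mathcal L_ag)(x)-(c-1)(\mathcal L_a0)(x)<c\,g(x).$$
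This is a contradiction.

**The fixed point.** By Eqn (7), $\mathcal L$ maps $[0,1]^{\mathcal X}$ to itself. It is monotone and continuous, so $\mathcal L^n0$ increases to a fixed point $\ell^\star$. Comparison gives uniqueness.

Moreover, $\ell^\star<1$ everywhere. Otherwise Eqn (7) would make $S$ stochastic on the set $\{\ell^\star=1\}$, contradicting $S^t\to0$.

**Part 1.** By Eqn (4) and Lemma 3.1, action $a$ has deficit at most $(\mathcal L_a\ell)(x)$. So a $\xi$-stable mixture satisfies $\ell\le\mathcal L\ell+\xi$. For $\xi=0$, comparison gives $\ell\le\ell^\star$. As $\xi\to0$, the same argument applies to every limit point of the deficits.

**Corridors.** To *attach a corridor of length $d\ge0$* at $x$, create copies $(x,s)$ for $s\in\{d,d-1,\dots,d-\lfloor d\rfloor\}\cup\{0\}$, and identify $x$ with $(x,d)$. Each copy has all the original actions of $x$, with the same rewards and destinations. It also has an action *wait*:

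- For $s\ge1$, it pays $0$ and moves to $(x,s-1)$.
- For $s<1$, it pays $(1-s)V^*(x)$, moves to $(x,0)$ with probability $s$, and otherwise terminates.

All policies still terminate. Giving every copy the value $V^*(x)$ solves the Bellman optimality equation. So optimal values are unchanged, and $\pi^*$ remains optimal with the same durations.

If the agent always waits, then at $(x,s)$
$$V_K=(1-F(s))V^*(x),\qquad U=(1-F(s+1))V^*(x).\tag{8}$$

**Part 2.** At each $x$, attach a corridor of length $d(x)\ge K$ with $F(d(x))=\ell^\star(x)$. Add one more copy of $x$, with no incoming transitions. It has the original actions and an action *quit*, which pays $(1-\ell^\star(x))V^*(x)$ and terminates.

Consider the policy that waits in all corridors and quits at the extra copies. By Eqns (4), (5) and (8), an original action $a$ has deficit $(\mathcal L_a\ell^\star)(x)\ge\ell^\star(x)$. Waiting has deficit $F(s)\le\ell^\star(x)$, and quitting has deficit $\ell^\star(x)$. So the policy is stable, and its loss at the extra copy of $x$ is $\ell^\star(x)$. ∎

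### A.3 Proof of Proposition 4.1

Since $\psi$ is concave with $\psi(0)>0$ and $\psi(1)=0$, the ratio $u/\psi(u)$ increases strictly from $0$ to $\infty$ on $[0,1)$. It equals $H_0$ at $u=F_{d_0}$. So the equation $L=H\psi(L)$ has a unique solution, and the two formulas agree at $H=H_0$. Let $L$ denote the claimed value.

**Upper bound.** We construct a concave increasing function $G$ on $[0,\infty)$ with $G(0)=0$, $G(H)=L$ and
$$\Psi(G(s))\le G(s+1)\qquad\text{for }0\le s\le H.\tag{9}$$

- If $H\le H_0$, let $G(s)=\psi(L)s$. For $s\le H$ we have $G(s)\le L\le F_{d_0}$, and $\psi$ is non-decreasing on $[0,F_{d_0}]$. Hence $\psi(G(s))\le\psi(L)$, which is Eqn (9).
- If $H>H_0$, let $G(s)=f_{d_0}s$ for $s\le H_0$, and $G(s)=F(d_0+s-H_0)$ for $s\ge H_0$. This function is concave, with slope $f_{d_0}=\max\psi$ on all of $[0,H_0+1]$. That gives Eqn (9) for $s\le H_0$. For $s\ge H_0$, Eqn (5) gives equality.

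By Eqns (7) and (9), and Jensen's inequality with $G(0)=0$,
$$\mathcal L(G(m))\le S\,\Psi(G(m))\le S\,G(m+\mathbf 1)\le G(S(m+\mathbf 1))=G(m).$$
Comparison gives $\ell^\star\le G(m)\le L$. Part 1 of Proposition 3.2 now proves both upper bounds.

**Lower bound.** Let $H'=\min(H,H_0)$ and $\beta'=H'/(1+H')$. Write $H-H'=j+u$, with $j$ an integer and $u\in[0,1)$. Consider the following chain, whose only action is *go*.

- State $z_0$ pays $1-\beta'$, returns to $z_0$ with probability $\beta'$, and otherwise terminates.
- For $1\le i\le j$, state $z_i$ pays $0$ and moves to $z_{i-1}$.
- The reward and transitions of state $z$ are a convex combination of two options. With weight $u$, it pays $0$ and moves to $z_j$. With weight $1-u$, it acts as $z_j$ does.

Here $V^*\equiv1$, $m(z_i)=H'+i$ and $m(z)=H$. The fixed point equation at $z_0$ is $\ell=\beta'\Psi(\ell)$, which is equivalent to $\ell=H'\psi(\ell)$.

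If $H\le H_0$, this gives $\ell^\star(z)=\ell^\star(z_0)=L$. Otherwise $\ell^\star(z_i)=F_{d_0+i}$ by Eqn (5), and
$$\ell^\star(z)=uF_{d_0+j+1}+(1-u)F_{d_0+j}=L.$$
Part 2 of Proposition 3.2 completes the proof. ∎

### A.4 Proof of Proposition 4.2

The assumptions give $d_0\ge K+1$, so $\beta'>0$ in the chain above.

**Construction.** Replace $z_0$ by a path $y_n,\dots,y_0$ with $y_n=z_0$ and $n>K$. For $i\ge1$, state $y_i$ pays $1-\beta'$, moves to $y_{i-1}$ with probability $\beta'$, and otherwise terminates. State $y_0$ pays $1$ and terminates. Still $V^*\equiv1$, and durations only decrease.

Fix a small $\eta>0$ and process the states $y_{K+1},\dots,y_n,z_1,\dots,z_j$ in this order. At state $x$, let $g(x)$ be the deficit of *go* when the agent waits in all corridors built so far. Attach at $x$ a corridor of length $d\ge K$ with $F(d)=(1-\eta)g(x)$. Finally, define $g(z)$ in the same way, and give $z$ an action *quit* that pays $1-(1-\eta)g(z)$ and terminates.

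By Eqns (5) and (8),
$$g(y_{K+1})=(\beta'q)^{K+1},\qquad g(y_{i+1})=\beta'\,\Psi\big((1-\eta)g(y_i)\big),$$
$$g(z_{i+1})=\Psi\big((1-\eta)g(z_i)\big),\qquad g(z)=u\,\Psi\big((1-\eta)g(z_j)\big)+(1-u)g(z_j).$$
All these numbers lie in $(0,1)$.

The map $\beta'\Psi$ is continuous and increasing on $[0,1]$, with a unique fixed point, so its iterates converge to that point. Letting $\eta\to0$ and then $n\to\infty$ therefore gives $g(z)\to L_K(H)$. Fix $n$ and $\eta$ with $(1-\eta)g(z)\ge L_K(H)-\delta$.

**Uniqueness.** The MDP is acyclic, so $Q_K(x,\cdot)$ depends only on the policy at later states. Call *wait* and *quit* preferred. If all later states use preferred actions, then the preferred action at any copy of $x$ has deficit at most $(1-\eta)g(x)$, while *go* has deficit $g(x)$. By backward induction, the unique stable policy always uses preferred actions. Its loss at $z$ is $(1-\eta)g(z)$.

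Now multiply the rewards and transition probabilities of all *wait* actions by a factor slightly below $1$. The finitely many strict preferences persist, and *go* becomes the only optimal action. Every reward is at most the termination probability of its action, so it can be read as the probability of terminating at a goal.

**Convergence.** In both updates, the log-odds of the preferred action at $x$ changes by $c_i(x)$ times its Q-value minus that of *go*. For Eqn (3), $c_i(x)=\alpha$. For the softmax update with step size $\alpha$,
$$c_i(x)=2\alpha\,\nu_i(x)\,\pi_i(\text{go}|x)\big(1-\pi_i(\text{go}|x)\big),$$
where the visit probability $\nu_i(x)$ is at least the initial probability of $x$.

Suppose the policy converges to the preferred actions at all later states. Then the Q-value difference at $x$ eventually exceeds a positive constant, so the log-odds eventually increases. It cannot have a finite limit, because $c_i(x)$ would then stay bounded away from zero. Backward induction finishes the proof. ∎

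### A.5 Proof of Proposition 4.3

**Part 1.** Fix $c\in(1,1/q)$ and let $t=\lfloor cK\rfloor$. For $K\le s\le t$,
$$\frac{f_{s-1}}{f_s}=\frac{s-K}{s\gamma}\le v:=\frac{c-1}{c\gamma}<1,$$
and the ratio tends to $v$ when $t-s$ is fixed. By dominated convergence, $F_t/f_t\to v/(1-v)$. Stirling's formula then gives
$$F_t^{1/K}\to\frac{c^c}{(c-1)^{c-1}}\,q\,\gamma^{c-1}.\tag{10}$$

Let $\beta=H/(1+H)$. The limit $v/(1-v)$ increases strictly in $c$, and it equals $H$ at
$$c_*=\frac1{1-\gamma\beta}=(H+1)(1-\rho)\in(1,1/q).$$
Take $1<c_-<c_*<c_+<1/q$. Since $u/\psi(u)$ is increasing, for large $K$ we have $H<H_0$ and
$$F_{\lfloor c_-K\rfloor}\le L_K(H)\le F_{\lfloor c_+K\rfloor}.$$
Let $c_\pm\to c_*$. Using $c_*-1=c_*\gamma\beta$ and $c_*q\beta=\rho$, the right side of Eqn (10) at $c_*$ equals $\rho\beta^{-c_*}=\kappa$. The stated inequality follows from $(1+1/H)^{H+1}>e$.

**Part 2.** We use Gnedenko's local limit theorem (Petrov, 1975, Chapter VII). Let $X$ be a sum of i.i.d. integer variables with lattice span one and finite variance, and let $\mu$ and $\sigma$ be its mean and standard deviation. Then $\sup_t|\sigma\Pr(X=t)-\varphi((t-\mu)/\sigma)|\to0$ as the number of terms grows.

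Together with the central limit theorem and the uniform continuity of $\mathcal I$, this gives $\sigma_K\psi\to\mathcal I$ uniformly on $[0,1]$. Since $d_0$ is within $O(1)$ of $(K+1)/q$, it also gives
$$H_0/\sigma_K\to\Phi(0)/\varphi(0)=\sqrt{\pi/2}.$$
The second formula of Proposition 4.1 therefore tends to $\Phi(h-\sqrt{\pi/2})$.

For the first formula, the increasing functions $u/(\sigma_K\psi(u))$ converge on $(0,1)$ to $u/\mathcal I(u)$, which increases strictly from $0$ to $\infty$. Hence the solution of $L=H\psi(L)$ tends to the positive solution of $L=h\,\mathcal I(L)$. At $h=\sqrt{\pi/2}$, both limits equal $1/2$.

**The least order.** The limit in part 2 increases strictly in $h$, and it equals $\varepsilon$ at $h=\varepsilon/\mathcal I(\varepsilon)$. Also, $L_K(H)$ is non-decreasing in $H$ and tends to $1$ for each fixed $K$. So the least adequate $K$ tends to infinity and satisfies $H/\sigma_K\to\varepsilon/\mathcal I(\varepsilon)$. ∎

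### A.6 Proof of Proposition 5.1

The averaged expansion satisfies Eqns (2) and (4) with $F_t$ replaced by $\widetilde F_t=\mathbb E\,A(B_t)$. Here $A(j)=\sum_{k<j}\lambda_k$, with $\lambda_k=0$ for $k>K$. The increments are $\widetilde f_t=q\,\mathbb E\lambda_{B_t}$.

The geometric weights satisfy $\lambda_j\le\lambda_0+(\theta^{-1}-1)A(j)$, with equality for $j\le K$. Hence
$$\widetilde f_t\le q\lambda_0+b\widetilde F_t,\qquad b:=q(\theta^{-1}-1)\ge0.$$
The proof of Lemma 3.1 now gives $1-U/V^*\le\ell+q\lambda_0+b\ell$. Applying $\xi$-stability to the actions of $\pi^*$ yields
$$\ell\le\xi\mathbf 1+S\ell+(q\lambda_0+b\|\ell\|_\infty)S\mathbf 1.$$
Move $S\ell$ to the left, multiply by the non-negative matrix $(I-S)^{-1}$, and use Eqn (7):
$$(1-bH)\|\ell\|_\infty\le qH\lambda_0+(H+1)\xi.$$
The main bound follows from
$$1-bH=\frac{\theta-\rho}{\theta(1-\rho)},\qquad(1-\rho)qH=\rho,\qquad(1-\rho)(H+1)\le\frac1q.$$

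For $\theta=1$, we have $\lambda_0=1/(K+1)$ and $\rho/(1-\rho)=qH$.

For the second case, let $N=K+1$ and $s=\log(1/\varepsilon)\ge1$. Then $\theta\ge\rho e^{1/N}$, so $\rho/(\theta-\rho)\le N$. Moreover,
$$\sum_{j<N}\theta^j\ge N\int_0^1e^{-(s-1)u}\,du\ge\frac Ns.$$
So $\theta\lambda_0=\theta^N/\sum_{j<N}\theta^j\le e\varepsilon s/N$. Multiplying the two estimates gives $e\varepsilon s$. ∎

### A.7 Proof of Proposition 5.2

Any convex combination satisfies Eqn (2) for a non-decreasing sequence $\widetilde F_t\ge F_t$ with $\widetilde F_0=0$. The claim is trivial if $\Lambda=1$. Otherwise fix $l\in(\Lambda,1)$, and pass to a subsequence on which the worst-case loss is at most $l$.

Let $\beta=H/(1+H)$, and take the single state $z_0$ of Section A.3 with $\beta'=\beta$. Add an initial copy with an action *quit* whose deficit equals that of *go*. Quitting is then stable, so
$$\sum_t(1-\beta)\beta^t\widetilde F_t\le l.\tag{11}$$

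Next, attach a corridor of integer length $d$ at $z_0$. If the agent always waits, then *go* has deficit $\beta\widetilde F_{d+1}$. When $\widetilde F_d\le\beta\widetilde F_{d+1}$, waiting is stable, and a quit action chosen as before loses $\beta\widetilde F_{d+1}$. Therefore
$$\beta\widetilde F_{d+1}>l\quad\Longrightarrow\quad\widetilde F_d>\beta\widetilde F_{d+1}.\tag{12}$$

Fix $\delta>0$ and let $n=\lceil(1+\delta)(K+1)/q\rceil$. Then $\widetilde F_n\to1$ by the law of large numbers, and $\beta^n\to\varepsilon^{1+\delta}$. Let $J$ be the largest integer with $\beta^J\widetilde F_n>l$, so that $(1-\beta)J\to\log(1/l)$.

By Eqn (12) and induction, $\widetilde F_{n-j}\ge\beta^j\widetilde F_n$ for $0\le j\le\min(J,n)$. Since $\widetilde F_0=0$, this forces $J<n$. Keeping the terms $t\ge n-J$ in Eqn (11),
$$l\ge\beta^n\widetilde F_n\big(1+(1-\beta)J\big)\longrightarrow\varepsilon^{1+\delta}\big(1+\log(1/l)\big).$$
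Let $\delta\to0$ and $l\downarrow\Lambda$ to obtain the first claim.

For the second, either $\Lambda\ge\varepsilon\log(1/\varepsilon)$, or $\log(1/\Lambda)\ge\log(1/\varepsilon)-\log\log(1/\varepsilon)$ and the first claim applies. ∎

## B Extensions to $\gamma'<1$

**Reduction.** For a target $\gamma'<1$, Tang et al. (2021) use the matrix $(\gamma'-\gamma)(I-\gamma P^\pi)^{-1}P^\pi$. This is our $M$ for the kernel $\gamma'P$ and the discount factor $\gamma/\gamma'$. So all our upper bounds hold with $\gamma$ replaced by $\gamma/\gamma'$, and with values and durations discounted by $\gamma'$.

**Sharpness.** The instances of Proposition 4.2 also transfer. Let $c(x)=(\gamma')^{k(x)}$, where $k(x)$ is the length of the longest path from $x$. Replace $r(x,a)$ by $c(x)r(x,a)$, and $P(y|x,a)$ by $P(y|x,a)c(x)/c(y)$.

The new kernel has mass at most $\gamma'$, so it comes from a $\gamma'$-discounted MDP. Every expected reward sequence from $x$ is multiplied by $c(x)$. Stable policies, losses and durations are therefore unchanged.

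**Additive error.** These rescaled instances have values far below $R_{\max}/(1-\gamma')$, where $R_{\max}$ is the largest reward. On that coarser scale there is no slowdown.

Let $\rho_0=(\gamma'-\gamma)/(1-\gamma)$. In the reduced model, $\mathbb Er_t\le(\gamma')^tR_{\max}$, so
$$V_K-U\le R_{\max}\sum_tf_t(\gamma')^t=R_{\max}\,\rho_0^{K+1}/\gamma'.$$
In terms of the original kernel, a stable policy thus satisfies $V_K^\pi\ge r^{\pi^*}+\gamma'P^{\pi^*}V_K^\pi-\rho_0^{K+1}R_{\max}$. It follows that
$$V^*_{\gamma'}-V^\pi_{\gamma'}\le\rho_0^{K+1}\frac{R_{\max}}{1-\gamma'}.$$
So the additive evaluation bound of Tang et al. (2021) also holds for control, with the same constant. The square-root law concerns the loss as a fraction of the optimal return.
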